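\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{algorithm}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jacc}{\mathit{jacc}}
\newcommand{\cws}{\mathit{cws}}
\newcommand{\Match}{\mathit{Match}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\rd}[1]{\langle #1\rangle}

\begin{document}

\title{Weighted Jaccard Sketching Made Unbiased and Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convenient way to sketch a weighted set is to turn it into an unweighted one first. Haeupler, Manasse and Talwar~\cite{HMT} showed that randomized rounding maps total weight $W$ to about $W$ elements and preserves the Jaccard similarity $J$ with bias at most $1/(W-1)$ and error $O(\sqrt{\ln(1/\delta)/W})$. For inputs with $n$ elements this yields sketches of size $O(k)$ in time $O(n+k)$, valid above a similarity threshold.

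We first determine how accurate such a reduction can be. Poisson rounding, with a small repair, has bias exactly zero and variance at most $(1+o(1))J(1-J)/W$. We prove that this is optimal, leading constant included, among all reductions with the same output size and bias $o(1/\sqrt W)$.

We then give a sketch that gets past this limit and still takes expected time $O(n+k)$. It accepts arbitrary real weights, needs no threshold, and is exactly unbiased. With $O(k\log(2/\gamma))$ bits and the total weight, it has variance $O(J(1-J)^2/k)$ for all $J\in[\gamma,1-\gamma]$, where $k$ independent weighted samples give $J(1-J)/k$. The same sketch obeys the corresponding Bernstein inequality at every confidence level.
\end{abstract}

\section{Introduction}

Near-duplicate detection compares documents through short sketches, and the pairs that matter most have similarity close to one. The standard tool is min-wise sampling~\cite{Broder}, in which two sets receive the same sample with probability equal to their Jaccard similarity $J$. Manasse, McSherry and Talwar~\cite{MMT} and Ioffe~\cite{Ioffe} extended it to real weights, at a cost of $O(nk)$ for $k$ samples of an input with $n$ elements.

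Haeupler, Manasse and Talwar~\cite{HMT} lowered the cost to $O(n+k)$ by rounding the weighted set to an unweighted one and applying one permutation hashing~\cite{LOZ}. Their main theorem bounds the bias and the error caused by the rounding. The resulting estimator is slightly biased, and it may decline to answer when the similarity is below a fixed threshold. Later algorithms of Ertl~\cite{Ertl} and Christiani~\cite{Dart} have neither drawback, but their running times carry additional logarithmic factors.

All of these methods estimate $J$ by the fraction of samples that agree. For $k$ independent samples the variance is $J(1-J)/k$. This is wasteful for near-duplicates, since only about $(1-J)k$ samples see the difference between the inputs.

In this paper we improve both the reduction and the sketch of~\cite{HMT}. For the reduction, we remove the bias and prove that the variance obtained is asymptotically the least possible. The construction is a short step from known work, and our contribution there is mainly the lower bound, which assumes nothing about how a reduction operates. For the sketch, we keep the $O(n+k)$ running time and the exponential tails, remove the bias and the threshold, and gain a factor of order $1-J$ in variance over independent samples. By the lower bound, the Jaccard similarity of unweighted sets of size $O(k)$ cannot be an unbiased estimate of this accuracy. The price is that our sketch is an estimation scheme only: it does not supply samples for locality-sensitive indexing.

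\section{Background}

A weighted set is a nonzero, finitely supported map $w:U\to\mathbb{R}_{\ge0}$ on an infinite universe $U$. We write $n$ for the size of its support and $|w|_1$ for its total weight. With $\wedge$ and $\vee$ denoting coordinatewise minimum and maximum,
\[
\jacc(w_1,w_2)=\frac{|w_1\wedge w_2|_1}{|w_1\vee w_2|_1}.
\]
Unweighted sets are identified with their indicator functions. Like~\cite{HMT}, we assume ideal hashing: a shared seed $r$ assigns independent uniform values in $(0,1)$ to distinct keys. Hash evaluations, arithmetic, floors and elementary functions take unit time. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

The main theorem of~\cite{HMT} gives a map from weighted sets to unweighted sets of expected size $|w|_1$. For a pair with $W=\max(|w_1|_1,|w_2|_1)$, the similarity of the images has bias at most $1/(W-1)$, and error at most $\sqrt{27\ln(4/\delta)/W}$ with probability $1-\delta$. Scaling $W$ to order $k$ gives the sketch.

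We use Ioffe's sampler~\cite{Ioffe} as a black box. In time $O(n)$ it computes a value $\cws(w)$ such that $\Pr[\cws(w_1)=\cws(w_2)]=\jacc(w_1,w_2)$ for every pair.

Christiani~\cite{Dart} views samples as Poisson ``darts'' that land under the graph of $w$. For total weight $W$ he computes $k$ independent samples in expected time $O(k\log k+n\log(W+1/W))$, and the first $k$ darts in expected time $O(k+n\log(W+1/W))$. For unweighted sets, Dahlgaard, Knudsen and Thorup~\cite{DKT} obtain unbiased samples with Chernoff bounds in expected time $O(n+k\log k)$. Li and K\"onig~\cite{LK} showed that a few check bits per sample suffice.

\subsection*{Other Related Work}
Error proportional to $1-J$ has been obtained before at a higher cost. The odd sketch~\cite{MPP} is tuned to a target similarity and is built from about $k/(1-J)$ samples. Tripp's recent fpsketch~\cite{Tripp} applies CountSketch~\cite{CCF} to a unary encoding. To leading order it has bias $O(1/k)$ and variance $O((1-J)^2/k)$, but it needs integer weights and time proportional to their sum. One can also estimate $|w_1-w_2|_1$ with Indyk's Cauchy sketch~\cite{Indyk}. Building on Nelson and Woodruff~\cite{NW}, Kane, Nelson, Porat and Woodruff~\cite{KNPW} achieve relative error $1/\sqrt k$ with constant probability in time $O(\log^2k\log\log k)$ per element. In a high-accuracy regime, \cite{KPTW} makes this time logarithmic in the dimension. These two results do not assume ideal hashing. They treat large coordinates in a separate structure with logarithmically many rows, and raising the confidence by repetition multiplies their time by $\ln(1/\delta)$.

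\section{Algorithm rationale and design}

We begin with reductions, where the estimate must be the Jaccard similarity of two unweighted sets. We then allow a general estimator. All proofs are in Section~\ref{sec:proofs}.

\subsection{An Optimal Weighted to Unweighted Reduction}

Rounding is biased because the expectation of a ratio differs from the ratio of the expectations. Poisson darts, as in~\cite{Ertl,Dart}, avoid this: given their number, they are independent and uniform. The only remaining problem is that there may be no dart, and one independent sample repairs it.

\begin{algorithm}[htb]
\caption{PoissonReduce$(w,r)$}
\begin{algorithmic}[1]
\State $S=\emptyset$
\For{$a$ with $w(a)>0$}
\State Generate, as needed, the points $\tau_{a,1}<\tau_{a,2}<\cdots$ of a unit-rate Poisson process seeded by $(r,a)$
\State Add $(a,j)$ to $S$ for every $j$ with $\tau_{a,j}\le w(a)$
\EndFor
\If{$S=\emptyset$}
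\State $S=\{\cws(w)\}$, tagged so that it differs from every pair $(a,j)$
\EndIf
\State Output $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduce}
PoissonReduce takes expected time $O(n+|w|_1)$. Let $S_1,S_2$ be its outputs on $w_1,w_2$ with a common seed, and put $J=\jacc(w_1,w_2)$ and $W=\max(|w_1|_1,|w_2|_1)$. For $\delta\in(0,1)$ and $t=\ln(2/\delta)$,
\begin{enumerate}
\item (Size Expectation) $\E|S_i|=|w_i|_1+e^{-|w_i|_1}$.
\item (Size Tail) If $|w_i|_1\ge1$, then $\Pr\big[\big||S_i|-|w_i|_1\big|\ge\sqrt{2|w_i|_1t}+t\big]\le\delta$.
\item (Bias) $\E[\jacc(S_1,S_2)]=J$.
\item (Variance) $\Var[\jacc(S_1,S_2)]\le J(1-J)(1/W+3/W^2)$.
\item (Tail) $\Pr\big[|\jacc(S_1,S_2)-J|\ge\sqrt{1.2\,t/W}\big]\le\delta$.
\end{enumerate}
\end{theorem}

Both this algorithm and that of~\cite{HMT} round each element separately. One might hope to lower the variance by looking at the whole input, or by tolerating a small bias. The next theorem rules this out.

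\begin{theorem}\label{thm:lower}
For every $J\in(0,1)$ there is a constant $C_J$ with the following property. Let $R$ be any randomized map from weighted sets to nonempty finite sets, and let $W>0$. Suppose that $\E|R(w)|\le m$ whenever $|w|_1=W$, and that
\[
\big|\E[\jacc(R(w_1),R(w_2))]-\jacc(w_1,w_2)\big|\le\beta
\]
whenever $(1-J)W/4\le\max(|w_1|_1,|w_2|_1)\le W$. Then for every $\eta>0$ there is a pair with $\max(|w_1|_1,|w_2|_1)=W$ and similarity within $\eta$ of $J$ on which $\jacc(R(w_1),R(w_2))$ has root mean square error at least
\[
\Big(1-C_J(\beta\sqrt m)^{2/3}\Big)\sqrt{\frac{J(1-J)}{m}}-\eta .
\]
\end{theorem}

Thus the optimal worst-case variance at output size $(1+o(1))W$ and bias $o(1/\sqrt W)$ is $(1+o(1))J(1-J)/W$. For unbiased reductions the constant $C_J$ plays no role, so the bound also applies when $J$ is very close to one.

\subsection{A Sharper Similarity Estimation Scheme}\label{sec:scheme}

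\begin{theorem}\label{thm:sketch}
Let $k\ge1$ be an integer and let $\gamma\in[2^{-k},1]$ be a power of two. There is a sketch, consisting of the number $|w|_1$ and a bit string, that is computed in expected time $O(n+k)$. From the sketches of any two weighted sets of similarity $J$, an estimate $\hat J$ is computed in expected time $O(k)$. Put $v=(J+\gamma)(1-J+\gamma)^2$. For every $\delta\in(0,1)$ and $t=\ln(2/\delta)$,
\begin{enumerate}
\item (Size Expectation) The string has expected length at most $Ck\log(2/\gamma)$.
\item (Size Tail) Its length exceeds $C(k+t)\log(2/\gamma)$ with probability at most $\delta$.
\item (Bias) $\E[\hat J]=J$.
\item (Variance) $\Var[\hat J]\le Cv/k$.
\item (Tail) $\Pr\big[|\hat J-J|\ge C\big(\sqrt{vt/k}+t/k\big)\big]\le\delta$.
\end{enumerate}
\end{theorem}

We will estimate the normalized distance
\[
\rho=\frac{|w_1-w_2|_1}{|w_1|_1+|w_2|_1}=\frac{1-J}{1+J},
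\]
whose denominator is known, and convert to $J$ at the end. There are two estimators of $\rho$. A \emph{coarse} one counts common elements after rounding and is accurate for small $J$. A \emph{fine} one uses the fractional weights that rounding discards and is accurate for large $J$. Every random choice below comes from the shared seed, and the choices are independent unless stated otherwise.

\paragraph{Scaling and rounding.}
Let $s(w)=\lceil\log_2(|w|_1/k)\rceil$. At a scale $s\ge s(w)$ we cut $w$ into \emph{pieces} $e=(a,i)$, for $i=0,1,\ldots$, of weights
\[
x_e=\min\{1,\max\{0,2^{-s}w(a)-i\}\}.
\]
At most $n+k$ of these are nonzero. The rounding of~\cite{HMT} is $S(x)=\{e:\theta_e<x_e\}$, where $\theta_e$ is uniform in $(0,1)$.

Two inputs are compared at scale $s=\max(s(w_1),s(w_2))$. Write $x,y$ for their vectors of pieces and $\Lambda=|x|_1+|y|_1$. Cutting commutes with $\wedge$ and $\vee$, so
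\begin{equation}\label{eq:scale}
\jacc(x,y)=J,\qquad k/2<\Lambda\le2k,\qquad \rho\Lambda=|x-y|_1=\Lambda-2|x\wedge y|_1 .
\end{equation}

\paragraph{Signatures.}
We store an unweighted set $S$ by distinguishing hash prefixes, as in extendible hashing~\cite{FNPS}, together with check bits, as in~\cite{LK}. Give each element a uniform position in $[0,1)$ and a uniform check value in $\{1,\ldots,2/\gamma\}$. Divide $[0,1)$ into $2^{\lceil\log_2|S|\rceil}$ equal intervals, and keep halving any interval that contains two or more positions of $S$. The \emph{signature} of $S$ records the resulting binary tree of dyadic intervals, which leaves are occupied, and the check values of their occupants. The empty set has a fixed short signature.

Given signatures of $S$ and $S'$, call $(e,e')\in S\times S'$ a \emph{candidate} if the two leaf intervals intersect. A candidate scores $1$ if its check values agree and $-1/(2/\gamma-1)$ otherwise. Let $\Match(S,S')$ be the total score.

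\paragraph{The coarse estimator.}
Store the signature of $S(x)$ at scales $s(w),s(w)+1,\ldots$, using the same thresholds $\theta_e$ at all scales. These sets are nested, so we stop at the first empty one. Any two inputs can now be compared at their common scale, by
\[
\hat\rho_{\rm coarse}=1-2\Match(S(x),S(y))/\Lambda .
\]

\paragraph{Reading real counters without bias.}
The fine estimator needs a function $\phi(Y)$ of the difference $Y=z-z'$ of two real counters, one from each sketch. Truncating the counters would cause bias, so we use randomized truncation in the manner of~\cite{McLeish,RG}. Draw a shared integer $\nu\ge0$ with $\Pr[\nu\ge j]=2^{-j/6}$, and store $\floor{2^\nu z/\gamma}$. The two stored integers determine
\[
Y^{(j)}=\gamma2^{-j}\big(\floor{2^jz/\gamma}-\floor{2^jz'/\gamma}\big)\qquad(0\le j\le\nu).
\]
In place of $\phi(Y)$ we use
\[
\rd{\phi(Y)}=\phi(Y^{(0)})+\sum_{j=1}^{\nu}2^{j/6}\big(\phi(Y^{(j)})-\phi(Y^{(j-1)})\big).
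\]

\paragraph{The fine estimator.}
This part is stored at scales $s(w)$ and $s(w)+1$ only, so it is available when $|s(w_1)-s(w_2)|\le1$. Hash the pieces uniformly into $k$ buckets. Give each piece a uniform sign $\sigma_e$ and four standard Cauchy variables $c_e,c_{e,3},c_{e,4},c_{e,5}$. Each bucket has six counters, summed over its pieces:
\[
z_0=\sum_e\sigma_ex_e,\qquad z_1=\sum_ec_ex_e,\qquad z_2=\sum_e x_e/c_e,\qquad z_j=\sum_ec_{e,j}x_e\quad(j=3,4,5).
\]
It stores $\floor{z_0/\gamma}$, the other five counters as above (each with its own $\nu$), and the signature of its part of $S(x)$.

To compare corresponding buckets, let $Y_j=z_j-z_j'$ and let $S,S'$ be their rounded sets. Define
\[
g(u)=\frac{u^2-1}{u^2+1},\qquad f(u)=\operatorname{Re}\Big[\Big(\frac{u}{u+\mathrm i}\Big)^{1/3}\Big],
\]
with the principal cube root, and compute
\begin{align*}
T&=\gamma\big(1+\big|\floor{z_0/\gamma}-\floor{z_0'/\gamma}\big|\big),&
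B&=\tfrac12\big(\rd{g(Y_1/T)}+\rd{g(Y_2/T)}\big),\\
F&=\rd{f(Y_3)}\,\rd{f(Y_4)}\,\rd{f(Y_5)},&
H&=|S|+|S'|-2\Match(S,S').
\end{align*}
Our estimate of the $\ell_1$ distance $D$ within the bucket is
\begin{equation}\label{eq:bucket}
\hat D=T+\big(T+F(1+H)\big)B ,
\end{equation}
and $\hat\rho_{\rm fine}$ is the sum of these estimates divided by $\Lambda$.

Here $T$ is a first guess for $D$. The factor $B$ has conditional mean $(D-T)/(D+T)$ and $F(1+H)$ has mean $D$, so the second term corrects the guess exactly in expectation. Products of three Cauchy cube roots come from~\cite{LHC}, and were used bucket by bucket in~\cite{NW}. They are too noisy when a single piece carries most of the distance. In that case, however, $T$ is already accurate, and the two halves of $B$ nearly cancel because $g(1/u)=-g(u)$. This use of antithetic variables~\cite{HM} lets us handle large differences without finding them. The rounded sets allow $F$ to be bounded, which gives exponential tails.

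\paragraph{From distance to similarity.}
We combine the parts as follows, where $C_0$ is a sufficiently large integer constant. The last line of the estimator uses a single min-wise bit to cancel the bias of a division.

\begin{algorithm}[htb]
\caption{BuildSketch$(w,k,\gamma,r)$}
\begin{algorithmic}[1]
\State Store $|w|_1$ and a uniform one-bit hash of $\cws(w)$
\For{$j=1,2$, independently}
\State Store a coarse part and a fine part with parameter $k$
\State Store a further coarse part, the \emph{pilot}, with parameter $C_0k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{CompareSketches}
\begin{algorithmic}[1]
\For{$j=1,2$, using the $j$th copy}
\If{$|s(w_1)-s(w_2)|\le1$ and the pilot's estimate of $\rho$ is at most $1/2$}
\State $\hat\rho_j=\hat\rho_{\rm fine}$
\Else
\State $\hat\rho_j=\hat\rho_{\rm coarse}$
\EndIf
\EndFor
\State $p=1/(1+\tilde\rho)$, where $\tilde\rho$ is $\hat\rho_1$ clipped to $[0,1]$
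\State $I=1$ if the two one-bit hashes agree, and $I=0$ otherwise
\State Output $\hat J=2\big(p+(1-p(1+\hat\rho_2))I\big)-1$
\end{algorithmic}
\end{algorithm}

\subsection{Discussion}

\subsection*{The effect of the resolution}
With $\gamma=1$ the string has $O(k)$ bits and the error is $O(\sqrt{t/k})$ for $t\le k$. This is the guarantee of~\cite{HMT} without its bias or threshold. With $\gamma$ of order $1/k$ the string occupies $O(k)$ words of $O(\log k)$ bits. The variance is then $O(J(1-J)^2/k)$ throughout $1/k\le J\le1-1/k$. Neither the sketch nor the estimator depends on $\delta$.

\subsection*{What is not improved}
Theorems~\ref{thm:reduce} and~\ref{thm:lower} concern the worst case. On integer weights the rounding of~\cite{HMT} is exact, and Poisson rounding is not. In Theorem~\ref{thm:sketch}, the term $t/k$ does not shrink with $1-J$, and $\hat J$ may fall outside $[0,1]$. The constants from our proof are large, and we make no claim about practical speed.

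\section{Proofs}\label{sec:proofs}

\subsection{Two Useful Lemmas}

\begin{lemma}\label{lem:sig}
Fix finite sets $S,S'$.
\begin{enumerate}
\item Given the positions, $\Match(S,S')-|S\cap S'|$ is a sum of at most $|S|+|S'|$ independent centered variables in $[-1,1]$, each of variance at most $\gamma$. Also $|\Match(S,S')|\le|S|+|S'|$.
\item The number $Z$ of nodes in the signature of $S$ satisfies $\E e^{\lambda Z}\le e^{C\lambda(1+|S|)}$ for $0\le\lambda\le c$. The signature takes $O(Z\log(2/\gamma))$ bits and expected time $O(1+|S|)$. Two signatures are compared in time linear in their numbers of nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
Dyadic intervals are nested or disjoint, and the leaves of one signature are disjoint. Hence the candidates form stars, each centered at an occupied interval that is maximal under inclusion. In particular there are at most $|S|+|S'|$ candidates. Different stars lie in disjoint intervals and so involve different elements. Each $e\in S\cap S'$ gives the candidate $(e,e)$, of score $1$. Once the check values of the centers are fixed, every other candidate depends on a separate fresh check value. These scores are therefore independent, with mean $0$ and variance $1/(2/\gamma-1)\le\gamma$.

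For the second part, reveal the bits of the positions as they are needed. A halving leaves both halves occupied with conditional probability at least $1/2$, and fewer than $j$ halvings can do so among $j$ points. The number of halvings is thus dominated by a sum of $|S|$ independent geometric variables of mean $2$, which gives the bound on $Z$. An initial interval with $j$ points costs expected time $O(1+j^2)$, and these costs sum to $O(1+|S|)$ in expectation. A binary tree takes $O(1)$ bits per node. The candidates are found by merging the two ordered lists of leaves.
\end{proof}

\begin{lemma}\label{lem:read}
Suppose $|\phi(u)-\phi(u')|\le K(|u-u'|/\gamma)^{1/3}$ whenever $|u-u'|\le\gamma$. For fixed counters, $\E_\nu\rd{\phi(Y)}=\phi(Y)$, and always $|\rd{\phi(Y)}-\phi(Y)|\le10K$.
\end{lemma}
\begin{proof}
We have $|Y^{(j)}-Y|\le\gamma2^{-j}$. Since $\floor{2u}-2\floor u\in\{0,1\}$, also $|Y^{(j)}-Y^{(j-1)}|\le\gamma2^{-j}$. The $j$th term of $\rd{\phi(Y)}$ is present with probability $2^{-j/6}$, so the expectation is an absolutely convergent telescoping series with sum $\phi(Y)$. The error is at most $K+K\sum_{j\ge1}2^{j/6}2^{-j/3}<10K$.
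\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduce}}

The algorithm generates one exponential gap per output point and one more per element, which gives the running time. The size $|S_i|$ is the maximum of $1$ and a Poisson variable of mean $|w_i|_1$. This gives part (1). If $|w_i|_1\ge1$, taking that maximum cannot increase the distance from $|w_i|_1$, so part (2) is Bernstein's inequality for a Poisson variable.

Let $N$ count the points with $\tau_{a,j}\le\max(w_1(a),w_2(a))$, and let $X$ count those with $\tau_{a,j}\le\min(w_1(a),w_2(a))$. Then $N$ is Poisson with mean at least $W$, and given $N$, the variable $X$ is binomial with parameters $N$ and $J$. If $N\ge1$ then $\jacc(S_1,S_2)=X/N$. This remains true when one input has no point, because both sides are then zero. If $N=0$, the similarity is a Bernoulli variable of mean $J$. So given $N$, the similarity is an average of $\max(N,1)$ independent Bernoulli variables of mean $J$, and part (3) follows.

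For part (4), take expectations in
\[
\frac1{\max(N,1)}\le\frac1{N+1}+\frac3{(N+1)(N+2)}.
\]
The two terms have means at most $1/W$ and $3/W^2$. For part (5), Hoeffding's inequality bounds the probability of an error of at least $\epsilon\le1$ by
\[
2\E e^{-2\epsilon^2N}\le2\exp\big(-W(1-e^{-2\epsilon^2})\big)\le2\exp(-W\epsilon^2/1.2).
\]
Errors larger than $1$ do not occur. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We show that small bias forces almost every output element to behave like a copy of one input element. The three-part test is in the spirit of Kalai's proof of Arrow's theorem~\cite{Kalai}. We use the theorem of Friedgut, Kalai and Naor~\cite{FKN} in its form for biased product measures~\cite{JOW,Nayar}.

\begin{theorem}[FKN]\label{thm:fkn}
For every $q\in(0,1)$ there is a constant $K_q$ with the following property. Let $f$ be a $\{0,1\}$-valued function of any finite number of independent Bernoulli$(q)$ bits. If $\E(f-\ell)^2\le\epsilon$ for some affine function $\ell$, then $\Pr[f\ne f']\le K_q\epsilon$ for some $\{0,1\}$-valued function $f'$ of at most one of the bits.
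\end{theorem}

In this subsection implied constants may depend on $J$. Take a set $G\subset U$ whose size tends to infinity, and for $A\subseteq G$ let $w_A$ put weight $W/|G|$ on each element of $A$. Write $S_A=R(w_A)$ and $V=S_G$, and let $S_\emptyset$ be any nonempty set. For $e\in V$ define
\[
\phi_e(A)=\one[e\in S_A]\,\frac{|V|}{|V\cup S_A|}\in[0,1].
\]
Since $|V\cup S_A|\,|V\cup S_{A'}|\ge|V|\,|V\cup S_A\cup S_{A'}|$, a uniform $e\in V$ satisfies
\begin{equation}\label{eq:phi}
\E_e\,\phi_e(A)=\jacc(S_A,V),\qquad \E_e\,\phi_e(A)\phi_e(A')\le\jacc(S_A,S_{A'}).
\end{equation}

\paragraph{A three-part test.}
Let $q=(1-J)/2$. Assign the elements of $G$ independently to parts $A_0,A_1,A_2$ with probabilities $J,q,q$, and abbreviate $\phi_i=\phi_e(A_i)$. With probability $1-o(1)$, the bias hypothesis applies to all the pairs $(w_{A_i},w_G)$ and $(w_{A_i},w_{A_j})$ with $i\ne j$. The latter have similarity zero. Taking expectations over the seed, $e$ and the partition, we get from~\eqref{eq:phi} that
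\begin{equation}\label{eq:moments}
\big|\E\phi_i-\E|A_i|/|G|\big|\le\beta',\qquad \E\phi_i\phi_j\le\beta'\quad(i\ne j),
\end{equation}
where $\beta'=\beta+o(1)$. Consequently
\[
Q=1-\sum_i\phi_i+2\sum_{i<j}\phi_i\phi_j=\Big(\sum_i\phi_i-1\Big)^2+\sum_i\phi_i(1-\phi_i)
\]
has mean at most $9\beta'$. Note that $Q$ is the second moment of $X_0+X_1+X_2-1$ for independent Bernoulli variables $X_i$ with means $\phi_i$. That variable is an integer, so
\begin{equation}\label{eq:l1}
\Big|\sum_i\phi_i-1\Big|\le Q .
\end{equation}

\paragraph{Each $\phi_e$ is close to a function of one element.}
Fix the seed and $e$, and let $\epsilon$ be the mean of $Q$ over the partition. Let $\chi^i_a$ be the indicator of $a\in A_i$, normalized to mean $0$ and variance $1$, and let $\chi^i_X=\prod_{a\in X}\chi^i_a$. With $\kappa=q/(1-q)\in(0,1)$, direct calculation gives
\[
\E\chi^1_a\chi^2_a=-\kappa,\qquad \E\chi^0_a\chi^1_a=\E\chi^0_a\chi^2_a=-\sqrt{(1-\kappa)/2}.
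\]
The functions $\phi_1$ and $\phi_2$ have the same Fourier coefficients $\hat\phi(X)$ in their respective bases. So $\sum_i\phi_i-1$ is a sum of orthogonal components indexed by $X\subseteq G$, and for $X\neq\emptyset$ the component is $\hat\phi(X)(\chi^1_X+\chi^2_X)$ plus a multiple of $\chi^0_X$. If $|X|=j\ge2$, projecting away from $\chi^0_X$ shows that its squared norm is at least
\[
\hat\phi(X)^2\Big(2+2(-\kappa)^j-4\Big(\frac{1-\kappa}2\Big)^j\Big)\ge\hat\phi(X)^2\big(2-2\kappa-(1-\kappa)^2\big)=\hat\phi(X)^2(1-\kappa^2).
\]
Hence $\phi_1$ is within squared distance $O(\epsilon)$ of an affine function. Rounding $\phi_1$ to the nearer of $0$ and $1$ changes it by at most $2\phi_1(1-\phi_1)$, which has mean at most $\epsilon$. Theorem~\ref{thm:fkn} now gives a function $\psi_e(A)$, of one of the forms
\[
\one[a\in A],\qquad\one[a\notin A],\qquad1,\qquad0,
\]
with $\E|\phi_i-\psi_e(A_i)|=O(\epsilon)$ for $i=1,2$.

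Now average over the seed and $e$, so that this error becomes $O(\beta')$. By~\eqref{eq:moments}, $\E\,\psi_e(A_1)\psi_e(A_2)=O(\beta')$. For the second and third forms this product has mean at least $J$, so they occur with probability $O(\beta')$. Also $\E\,\psi_e(A_1)\ge q-O(\beta')$, while the first form has mean $q$ and the fourth has mean $0$. So the fourth form has probability $O(\beta')$ too.

Let $a(e)$ be the element named by the first form, and choose it arbitrarily in the other cases. Then $\E|\phi_i-\one[a(e)\in A_i]|=O(\beta')$ for $i=1,2$. The three indicators sum to $1$, so by~\eqref{eq:l1} the same holds for $i=0$.

\paragraph{The variance.}
For a fixed seed, let $\pi_a$ be the fraction of $e\in V$ with $a(e)=a$, and let $Z=\sum_a\pi_a(\one[a\in A_0]-J)$. By~\eqref{eq:phi},
\[
\E\big|\jacc(S_{A_0},V)-J-Z\big|=O(\beta').
\]
The $\pi_a$ sum to $1$ and at most $|V|$ of them are nonzero. Given the seed, $Z$ therefore has variance $\sigma^2\ge J(1-J)/|V|$, and Jensen's inequality gives $\E\sigma\ge\sqrt{J(1-J)/m}$. The conditional fourth moment of $Z/\sigma$ is at most $\mu=3+1/(J(1-J))$.

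Let $\xi$ be $Z/\sigma$ clipped to $[-K,K]$. Then $\E\xi^2\le1$, and given the seed, $Z\xi$ has mean at least $\sigma(1-\mu/K^2)$. For $K^2\ge\mu$, the Cauchy--Schwarz inequality yields
\[
\sqrt{\E(\jacc(S_{A_0},V)-J)^2}\ \ge\ \E\big[(\jacc(S_{A_0},V)-J)\xi\big]\ \ge\ \Big(1-\frac{\mu}{K^2}\Big)\sqrt{\frac{J(1-J)}m}-O(K\beta').
\]
If $\beta>0$, take $K=(\beta\sqrt m)^{-1/3}$; when this violates $K^2\ge\mu$, the theorem is trivial for $C_J\ge\mu$. If $\beta=0$, take $K$ large in terms of $\eta$. Finally let $|G|\to\infty$. The true similarity $|A_0|/|G|$ tends to $J$ in mean square, and all errors are at most $1$. So some value of $A_0$ gives a pair $(w_{A_0},w_G)$ as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:sketch}}

Call a centered variable $X$ \emph{$u$-tame} if $\E e^{\lambda X}\le e^{Cu\lambda^2}$ for all $|\lambda|\le c$. Letting $\lambda\to0$, and optimizing $\lambda$ in Markov's inequality, gives
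\begin{equation}\label{eq:tame}
\E X^2\le Cu,\qquad \Pr\big[|X|\ge C(\sqrt{ut}+t)\big]\le2e^{-t}\quad(t>0).
\end{equation}
We analyze the coarse estimator, then one bucket, then the fine estimator, and finally their combination.

\begin{lemma}\label{lem:coarse}
The variable $\Lambda(\hat\rho_{\rm coarse}-\rho)$ is $k(J+\gamma)$-tame.
\end{lemma}
\begin{proof}
We have $S(x)\cap S(y)=S(x\wedge y)$. By~\eqref{eq:scale}, the variable equals $-2(X_1+X_2)$, where
\[
X_1=|S(x\wedge y)|-|x\wedge y|_1,\qquad X_2=\Match(S(x),S(y))-|S(x\wedge y)|.
\]
Both are centered. Let $|\lambda|\le1$. Since $X_1$ is a centered sum of independent Bernoulli variables of total mean at most $2kJ$, we have $\E e^{\lambda X_1}\le e^{2kJ\lambda^2}$. By Lemma~\ref{lem:sig},
\[
\E e^{\lambda X_2}\le\E e^{2\lambda^2\gamma|S(x\vee y)|}\le\exp\big(2k(e^{2\lambda^2\gamma}-1)\big)\le e^{Ck\gamma\lambda^2}.
\]
The Cauchy--Schwarz inequality combines the two bounds.
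\end{proof}

\begin{lemma}\label{lem:bucket}
Fix the pieces in one bucket and put $\Delta_e=x_e-y_e$. With sums over this bucket, let
\[
D=\sum_e|\Delta_e|,\qquad P=\sum_{e\ne e'}|\Delta_e||\Delta_{e'}|,\qquad L=\sum_e\max(x_e,y_e).
\]
Then $\E\hat D=D$, and $\E e^{\lambda(\hat D-D)}\le1+C\lambda^2(P+\gamma^2)e^{L}$ for $|\lambda|\le c$.
\end{lemma}
\begin{proof}
\emph{The mean.} The reciprocal of a standard Cauchy variable is standard Cauchy. By $1$-stability, each of $Y_1,\ldots,Y_5$ is distributed as $D$ times a standard Cauchy variable. The Poisson integral formula gives $\E\Phi(Y_j)=\Phi(\mathrm iD)$ for every $\Phi$ that is bounded and continuous on the closed upper half-plane and analytic inside. We apply it to $1-2\mathrm iT/(z+\mathrm iT)$, whose real part on the real line is $g(z/T)$. We also apply it to $(z/(z+\mathrm i))^{1/3}$, which is allowed because $z/(z+\mathrm i)$ maps the upper half-plane into the right half of the unit disk. This gives
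\[
\E[g(Y_j/T)\mid T]=\frac{D-T}{D+T}\quad(j=1,2),\qquad \E f(Y_j)=\Big(\frac D{1+D}\Big)^{1/3}\quad(j=3,4,5).
\]

Next we check the hypothesis of Lemma~\ref{lem:read}. Since $|g'|\le2$, it holds for $g(\cdot/T)$ with $K=2\gamma/T\le2$. The map $u\mapsto u/(u+\mathrm i)$ is $1$-Lipschitz on the real line. Two points of the closed right half-plane at distance $d$ have cube roots at distance at most $3d^{1/3}$. Indeed, this is immediate if both have modulus at most $2d$, and otherwise it follows from the derivative bound along the segment between them. So the hypothesis holds for $f$ with $K=3\gamma^{1/3}$.

It follows that $\E[B\mid T]=(D-T)/(D+T)$ and $\E F=D/(1+D)$. Lemma~\ref{lem:sig} gives $\E H=\E|S\triangle S'|=D$. As $(T,B)$, $F$ and $H$ are independent, \eqref{eq:bucket} gives $\E[\hat D\mid T]=D$.

\emph{A second moment bound.} From the definitions, Lemma~\ref{lem:read} and $|f(u)|\le\min(1,|u|)^{1/3}$, we have
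\begin{equation}\label{eq:basic}
|Y_0|\le T\le|Y_0|+2\gamma\le D+2\gamma,\qquad |B|\le C,\qquad |F|\le C,\qquad \E F^2\le C(D+\gamma)^2 .
\end{equation}
The last bound uses the finiteness of the absolute Cauchy moment of order $2/3$. Put $\Gamma=|T-D|+(T+|F|)|B|$. We claim that
\begin{equation}\label{eq:Gamma}
\E\Gamma^2\le C(P+\gamma^2).
\end{equation}
Let $\mu=\max_e|\Delta_e|$ and $\ell=D-\mu$, so that $P=D^2-\sum_e\Delta_e^2\ge D\ell$.

Case 1: $D\le\gamma$ or $\ell>D/4$. By~\eqref{eq:basic}, $\E\Gamma^2\le C(D+\gamma)^2\le C(D\ell+\gamma^2)$.

Case 2: $D>\gamma$ and $\ell\le D/4$. Since $|Y_0|$ is within $\ell$ of $\mu$,
\[
D/2\le T\le3D,\qquad |T-\mu|\le\ell+2\gamma,\qquad |T-D|\le2(\ell+\gamma).
\]
Let $c_*$ be the variable $c_e$ of a piece attaining $\mu$. We can write $Y_1=\pm\mu c_*+\ell\xi_1$ and $Y_2=\pm\mu/c_*+\ell\xi_2$, where each $\xi_j$ is standard Cauchy. The function $g$ is even and satisfies $|g|\le1$, $|g'|\le2$ and $|ug'(u)|\le1$. Therefore
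\[
|g(Y_1/T)-g(c_*)|\le2\min(1,\ell|\xi_1|/T)+|\ln(\mu/T)|,
\]
and the same bound, with $\xi_2$, holds for $|g(Y_2/T)-g(1/c_*)|$. Now $g(c_*)+g(1/c_*)=0$. Adding the error $20\gamma/T$ from Lemma~\ref{lem:read}, we obtain
\[
|B|\le C\Big(\min(1,\ell|\xi_1|/D)+\min(1,\ell|\xi_2|/D)+\frac{\ell+\gamma}D\Big).
\]
Integrating against the Cauchy density gives $\E\min(1,u|\xi_j|)^2\le2u$ for $u\ge0$. Hence $\E B^2\le C(\ell/D+\gamma^2/D^2)$. Since $T\le3D$ and $F$ is independent of $B$,
\[
\E\Gamma^2\le C(\ell+\gamma)^2+CD^2\,\E B^2\le C(D\ell+\gamma^2).
\]
This proves~\eqref{eq:Gamma}.

\emph{The exponential moment.} Let $M=|S\cup S'|$. It is independent of $\Gamma$, and it is a sum of independent Bernoulli variables of total mean $L$. By Lemma~\ref{lem:sig}, $|H|\le6M$. So $X=\hat D-D$ obeys both
\[
|X|\le(1+6M)\Gamma\qquad\text{and}\qquad|X|\le C(1+D+M).
\]
Choose $c$ so that $|\lambda X|\le(1+D+M)/4$ for $|\lambda|\le c$. From $e^u\le1+u+u^2e^{|u|}$ we get
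\[
\E e^{\lambda X}\le1+\lambda^2\,\E\Gamma^2\;\E\big[(1+6M)^2e^{(1+D+M)/4}\big]\le1+C\lambda^2(P+\gamma^2)e^{D/4}\,\E e^{M/2}.
\]
Finally $D\le L$ and $\E e^{M/2}\le e^{(\sqrt e-1)L}\le e^{3L/4}$.
\end{proof}

\begin{lemma}\label{lem:fine}
If $|s(w_1)-s(w_2)|\le1$, then $\Lambda(\hat\rho_{\rm fine}-\rho)$ is $k(\rho+\gamma)^2$-tame.
\end{lemma}
\begin{proof}
The variable is $X=\sum_b(\hat D_b-D_b)$, summed over the buckets. Given the assignment of pieces to buckets, the terms are independent and centered. By Lemma~\ref{lem:bucket}, $\E e^{\lambda X}\le\E\prod_b\Psi_b$, where
\[
\Psi_b=1+C\lambda^2(P_b+\gamma^2)e^{L_b}.
\]
When balls are thrown independently into bins, nonnegative increasing functions $\Psi_b$ of the contents of distinct bins satisfy $\E\prod_b\Psi_b\le\prod_b\E\Psi_b$, by negative association~\cite{DR}. Our $\Psi_b$ are such functions.

Each piece of $x\vee y$ weighs at most $1$ and their total is at most $2k$, so $\E e^{L_b}\le\exp(2(e-1))$. Two given pieces both land in bucket $b$ with probability $1/k^2$, and conditioning on this multiplies the last bound by at most $e^2$. Thus
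\[
\E[P_be^{L_b}]\le C|x-y|_1^2/k^2\le C\rho^2 .
\]
It follows that $\prod_b\E\Psi_b\le\exp(Ck\lambda^2(\rho^2+\gamma^2))$.
\end{proof}

\paragraph{Choosing between the estimators.}
The pilot is independent of the two estimators between which it chooses, so $\E\hat\rho_j=\rho$. Call the choice \emph{bad} if it is the fine estimator and $\rho>3/4$, or the coarse estimator and $\rho<1/4$. If $|s(w_1)-s(w_2)|\ge2$, the total weights differ by a factor of more than $2$, and so $\rho>1/3$. A bad choice therefore requires the pilot to err by more than $1/4$. By Lemma~\ref{lem:coarse} and~\eqref{eq:tame}, this has probability at most $2e^{-2k}$ when $C_0$ is large enough.

If $\rho\le3/4$, then $J\ge1/7$ and $(\rho+\gamma)^2\le7v$. If $\rho\ge1/4$, then $1-J\ge2/5$ and $J+\gamma\le7v$. So $\Lambda(\hat\rho_j-\rho)$ is $kv$-tame given a choice that is not bad, and it is $k$-tame given any choice. We deduce that
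\begin{equation}\label{eq:rho}
\E(\hat\rho_j-\rho)^2\le Cv/k,\qquad \Pr\big[|\hat\rho_j-\rho|\ge C(\sqrt{vt/k}+t/k)\big]\le4e^{-t}\quad(t>0).
\end{equation}
For the first bound, use $e^{-2k}\le\gamma^2\le4v$. For the second, if $t\le k$ then a bad choice has probability at most $2e^{-t}$. If $t>k$, then either estimator has error at most $Ct/k$ except with probability $2e^{-t}$.

\paragraph{Bias, variance and tail.}
The indicator $I$ is independent of everything else and has mean $q=(1+J)/2=1/(1+\rho)$. Hence
\[
\E\big[p+(1-p(1+\hat\rho_2))I\;\big|\;p\big]=p+(1-p/q)q=q,
\]
which proves part (3). Moreover $|p-q|\le|\tilde\rho-\rho|\le|\hat\rho_1-\rho|$ and $1-p(1+\hat\rho_2)=p(\tilde\rho-\hat\rho_2)$. Therefore
\[
|\hat J-J|\le4|\hat\rho_1-\rho|+2|\hat\rho_2-\rho|.
\]
Parts (4) and (5) follow from~\eqref{eq:rho}, applied with $\ln(8/\delta)\le3\ln(2/\delta)$ in place of $t$.

\paragraph{Size and time.}
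We split the string into a constant number of portions and show that each has length $X\log(2/\gamma)$ with $\E e^{cX}\le e^{Ck}$. H\"older's inequality then gives such a bound for the whole string, and parts (1) and (2) follow from Jensen's and Markov's inequalities.

In a coarse part, let $N_e$ be the number of scales at which piece $e$ survives rounding. The $N_e$ are independent, and $\sum_e\Pr[N_e>j]\le C2^{-j}k$ because the total weight halves at each scale. Thus
\[
\E\exp\Big(\frac12\sum_eN_e\Big)\le\exp\Big(\sum_{j\ge0}e^{j/2}\sum_e\Pr[N_e>j]\Big)\le e^{Ck}.
\]
Conditioning on the rounded sets and applying Lemma~\ref{lem:sig} bounds their signatures. The same argument bounds the $k$ signatures at each scale of a fine part.

In a self-delimiting code, a counter $z$ takes $O(\log(2/\gamma)+\nu+\ln(1+|z|))$ bits. The variables $\nu$ are independent and geometric. Fix one of the six counter types and condition on the bucket assignment. The $k$ counters of this type are independent, and a bucket of weight $L$ has $\E(1+|z|)^{1/2}\le Ce^{L}$. The bucket weights sum to at most $k$, so the product of these bounds is at most $e^{Ck}$, as required.

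Computing $|w|_1$ and $\cws(w)$ takes time $O(n)$. Each of the $O(n+k)$ pieces updates a constant number of counters. After the first, each rounded set of a coarse part is obtained by filtering the previous one. The rounded sets have expected total size $O(k)$, so by Lemma~\ref{lem:sig} all signatures are built and compared in expected time $O(k)$. Reading a counter takes time $O(1+\nu)$, which is constant in expectation. \qed

\section{Conclusions}

The bias in the reduction of~\cite{HMT} can be removed entirely, and $J(1-J)/W$ is asymptotically the best variance of any reduction with output size about $W$ and negligible bias. A sketch that also keeps a few counters per bucket gains a further factor of order $1-J$, with no bias, no threshold and linear construction time. We do not know whether the term $t/k$ in its tail bound can also be made proportional to $1-J+\gamma$ without increasing that time.

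\end{document}
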